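# Multivariate warping without sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Warped estimators are computed from the marginal ranks of the covariates, so the transformation is learned from the data to which it is applied. The resulting dependence is usually handled by a second sample, or by regularity conditions on the functions involved. We show that both can be replaced by conditions on the design that involve no smoothness. The main result is a Bernstein-type inequality for an arbitrary bounded measurable function of an observation and of its ranks. It compares the sample mean of this function with its mean at a new observation. It holds when the copula density is bounded above and below. It also holds, with a constant polynomial in the dimension, when the conditional copula densities are so bounded and Dobrushin's condition is satisfied. We deduce a Hoeffding inequality for nondegenerate Gaussian, Student and Clayton copulas, and we prove an exponential law of large numbers for every copula that has a density. For densities bounded above and below, we obtain stochastic equicontinuity over bounded classes with finite bracketing integral, after averaging over the rank cells, and an oracle inequality for warped least squares. Lower bounds show that some condition on the copula, and some dependence on the dimension, are unavoidable.

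**MSC 2020 subject classifications:** Primary 62G30, 60E15; secondary 62G08, 62H05.

**Contents**

1. Introduction
2. Warping with a single sample
3. Exponential inequalities
4. Warped empirical processes
5. Plug-in least squares estimate
6. Lower bounds
7. Concluding remarks
8. Proofs

## 1. Introduction

Consider $n\ge2$ independent copies $Z_i=(\mathbf X_i,Y_i)$ of a pair $Z=(\mathbf X,Y)$ with law $P$. The design $\mathbf X\in\mathbb R^d$ has continuous marginal cumulative distribution functions (c.d.f.) $F_1,\dots,F_d$. The leading example is the regression model

$$Y=r(\mathbf X)+\varepsilon. \tag{1}$$

Write $F(\mathbf x)=(F_1(x_1),\dots,F_d(x_d))$, and let $\widehat F$ be its empirical version. A warped estimator, in the sense of Yang (1981) and Kerkyacharian and Picard (2004), fits a function $\widehat g$ to the pairs $(\widehat F(\mathbf X_i),Y_i)$ and predicts with $\widehat g\circ\widehat F$. Any learning algorithm run on quantile-transformed features has this form.

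The analysis of such a procedure leads to comparing

$$\mathbb S_nf=\frac1n\sum_{i=1}^nf\big(Z_i,\widehat F(\mathbf X_i)\big)\qquad\text{and}\qquad \mathbb T_nf=\int f\big(z,\widehat F(\mathbf x)\big)\,dP(z), \tag{2}$$

where $z=(\mathbf x,y)$. When $f$ is a loss, these are the training error and the test error. If $\widehat F$ came from an independent sample, Bernstein's inequality would apply, and for this reason Kerkyacharian and Picard (2004) and Chagny (2013) use two samples. Chagny, Laloë and Servien (2019) extend the method to $d>1$, with proofs written for known margins. They name the dependence between the quantities computed from the design as the first obstacle to a fully data-driven theory, and they too suggest a second sample. The concern is justified: even unsupervised preprocessing can bias an error estimate (Moscovich and Rosset, 2022).

The general tools for a single sample restrict the dependence of $f$ on the ranks.

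- Van der Vaart and Wellner (2007) require either an entropy condition on the class obtained by letting the transformation vary, or an integrated Lipschitz condition. Already for one half-plane, the enlarged class has infinite Vapnik–Chervonenkis (VC) dimension.
- Limit theorems for empirical copula processes assume bounded variation or differentiability of the indexing functions (Radulović et al., 2017; Berghaus et al., 2017). The high-dimensional representation of Bücher and Pakzad (2024) concerns distribution functions of margins of fixed order.
- The variance inequality of Hájek (1968) is for univariate monotone scores.
- Stability bounds (Bousquet et al., 2020) give nothing for a rough $f$, because moving one observation changes a positive fraction of all the ranks.

For $d=1$ there is a way out. A rank is determined by the observations to its left, and counting process martingales apply (Andersen et al., 1993). For $d>1$, no single ordering is compatible with all the ranks. The obstacle is real: for a suitable singular copula, the indicator of a half-plane has $\mathbb S_nf=1$ and $\mathbb T_nf=0$.

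We prove that a connectivity property of the design removes this obstacle. Under Assumption $(H_{path})$ below, **every** bounded measurable $f$ satisfies

$$\mathbb E\exp\Big\{n\big[(\mathbb S_n-\mathbb T_n)f-A(\mathbb S_n+\mathbb T_n)f^2\big]\Big\}\le6\sqrt n, \tag{3}$$

with an explicit constant $A$. A second sample would give the same inequality with $A=1$ and right-hand side $1$. The assumption follows from the two bounds that Chagny et al. (2019) place on the copula density, taken on the whole cube. Neither $f$, nor the copula density, nor the law of $Y$ given $\mathbf X$ has to be continuous. To our knowledge, no inequality of this generality was available for $d>1$.

Section 2 gives the assumptions and examples. Section 3 contains (3), together with versions for unbounded or vanishing densities. Sections 4 and 5 apply these results to empirical processes and to regression. Section 6 shows where a single sample fails. Remaining questions are discussed in Section 7, and the proofs are in Section 8.

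## 2. Warping with a single sample

The variable $Y$ takes values in a Polish space. We write $\mu$ for the law of $\mathbf X$, $\mu_j$ for its $j$th margin, and $\mu_{-j}$ for the law of the other coordinates. The copula is the law of $F(\mathbf X)$, and $c$ is its density when it exists. We use two versions of the empirical c.d.f.,

$$\widehat F_j(s)=\frac1n\sum_{k=1}^n\mathbf 1_{X_{kj}\le s},\qquad \widehat F^{(i)}_j(s)=\frac1n\Big(1+\sum_{k\ne i}\mathbf 1_{X_{kj}\le s}\Big).$$

The second gives the normalized rank that a new point would have if it replaced $\mathbf X_i$. The two agree at $\mathbf X_i$.

A *step in direction $j$* is a pair of points of $\mathbb R^d$ that agree outside the $j$th coordinate. It *straddles* $\mathbf x$ if $x_j$ lies strictly between the $j$th coordinates of the two points. We consider the following assumptions.

**$(H_{path})$** There are $K\ge1$, deterministic directions $j_1,\dots,j_\ell$ and random points $\Gamma_0,\dots,\Gamma_\ell$ such that

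(i) $(\Gamma_0,\Gamma_\ell)$ has law $\mu\otimes\mu$;

(ii) almost surely, each $(\Gamma_{k-1},\Gamma_k)$ is a step in direction $j_k$ that does not straddle $\Gamma_0$;

(iii) the law of each $\Gamma_k$, and each of the laws $\mu_j\otimes\mu_{-j}$, is at most $K\mu$.

Necessarily $\ell\ge d$. We set $A=41K\ell^2$.

**$(H_{mix})$** The design is a countable mixture $\mu=\sum_bw_b\mu^b$ of laws that satisfy $(H_{path})$ with the same $K$ and $\ell$. We set $\kappa=\sum_b\sqrt{w_b}$.

**$(H_c)$** The copula has a density, and $0<m_c\le c\le M_c<\infty$ on $[0,1]^d$.

Assumption $(H_{path})$ says that one design point can be moved to another, one coordinate at a time, without overloading any region. It is modelled on the canonical paths of Jerrum and Sinclair (1989) and Diaconis and Stroock (1991). Only the ban on straddling is specific to ranks.

**Proposition 2.1.**

*(a) Under $(H_c)$, $(H_{path})$ holds with $\ell=d$ and $K=M_c^2/m_c$. If $d=2$, it suffices that $\mu\ge m\,\mu_1\otimes\mu_2$ for some $m>0$, and then $K=1/m$.*

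*(b) Suppose that, under the copula, the conditional density of each coordinate given the others lies in $[m,M]\subset(0,\infty)$. Suppose also that, after some fixed sequence of $T$ single-coordinate Gibbs updates, the laws obtained from any two starting points are within $1/2$ in total variation. Then $(H_{path})$ holds with $\ell=4T$ and $K=2M/m$.*

*(c) Suppose that $c$ is within constant factors of a positive $C^1$ function $c_0$ on $(0,1)^d$ such that, for some $B$ and all $j$,*

$$|u_j(1-u_j)\,\partial_j\log c_0(\mathbf u)|\le B\big(1+\max_k|\operatorname{logit}u_k|\big)^B.$$

*Then $(H_{mix})$ holds with $\kappa<\infty$. Moreover, for some $B'$, $\sum_b\min(w_b,y/n)\le B'(\log n)^{B'}y/n$ for all $y\ge1$. This covers nondegenerate Gaussian and Student copulas, and Clayton copulas with positive parameter.*

The second part of (a) allows singular components. Part (b) is meant for large $d$. Let $\rho_{jk}$ be the largest change in total variation of the $j$th conditional law caused by changing coordinate $k$. Under Dobrushin's condition $\max_j\sum_k\rho_{jk}\le\rho<1$, each sweep of the usual coupling multiplies the largest probability of disagreement by at most $\rho$. For fixed $m$, $M$ and $\rho$, this gives $T=O(d\log d)$ and $A=O(d^2\log^2d)$.

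## 3. Exponential inequalities

### 3.1. The simple case of leave-one-out warping

We first let the new point replace a sample point chosen at random:

$$\mathbb J_nf=\frac1n\sum_{i=1}^n\int f\big(z,\widehat F^{(i)}(\mathbf x)\big)\,dP(z).$$

**Proposition 3.1.** *Assume $(H_{path})$. For every bounded measurable $f$,*

$$\mathbb E\exp\Big\{n\big[(\mathbb S_n-\mathbb J_n)f-A(\mathbb S_n+\mathbb J_n)f^2\big]\Big\}\le1.$$

The idea is as follows. Freeze all coordinates but one, and let a fair coin place the $i$th observation at one of the two ends of an interval $[a_i,b_i]$. The rank of a point to the left of $a_i$ depends only on the coins of the intervals that begin earlier. The rank of a point to the right of $b_i$ depends only on those that end later. The symmetrized sum is therefore the sum of two martingales, for two different orderings of the same coins. The paths of $(H_{path})$ link these one-coordinate comparisons.

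### 3.2. The empirical distribution function

The functions $\widehat F^{(i)}$ and $\widehat F$ differ by at most one rank in each coordinate, but an arbitrary $f$ can change completely from one rank to the next. A separate argument shows that these changes cancel on integration. This gives the main result.

**Theorem 3.1.** *Assume $(H_{path})$. Then (3) holds for every bounded measurable $f$. Moreover, there is a universal constant $C$ such that, if $|f|\le1$,*

$$\mathbb P\Big(|(\mathbb S_n-\mathbb T_n)f|>C\sqrt{A\tau/n}\Big)\le e^{-\tau},\qquad\tau\ge1. \tag{4}$$

The bound on $f$ does not appear in (3). By truncation and Fatou's lemma, (3) extends to every $f$ with $\mathbb T_nf^2<\infty$ almost surely. The following form is convenient for model selection.

**Corollary 3.1.** *Assume $(H_{path})$. Let $\mathcal F$ be a countable family of measurable $[0,1]$-valued functions, with weights such that $\sum_fe^{-L_f}\le1$. Let $0<\gamma\le1$ and $\tau>0$. With probability at least $1-e^{-\tau}$, for all $f\in\mathcal F$,*

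$$|\mathbb S_nf-\mathbb T_nf|\le\gamma\,\mathbb T_nf+\frac{5A}{\gamma n}\big(L_f+\tau+\log(12\sqrt n)\big).$$

For example, a class of classifiers on $[0,1]^d$ with VC dimension $V\ge1$ has at most $(n+2)^{dV}$ restrictions to the grid of ranks. Under $(H_{path})$, every such classifier without training error has test error $O(AdV\log n/n)$ with high probability. An argument that pays for the distance between $\widehat F$ and $F$ would stop at $n^{-1/2}$.

### 3.3. Unbounded or vanishing copula densities

Chagny et al. (2019) point out that bounds on $c$ over the whole cube are restrictive. The next result removes them.

**Theorem 3.2.**

*(a) Assume $(H_{mix})$, and let $\tau\ge1$. There is a universal constant $C$ such that each of the following holds with probability at least $1-e^{-\tau}$. If $f$ is measurable and $|f|\le1$,*

$$|(\mathbb S_n-\mathbb T_n)f|\le C\kappa\sqrt{A\tau/n}. \tag{5}$$

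*If moreover $f\ge0$, and $0<\gamma\le1$,*

$$|(\mathbb S_n-\mathbb T_n)f|\le\gamma\,\mathbb T_nf+\frac{CA}\gamma\sum_b\min\Big(w_b,\frac{\tau+\log n}n\Big). \tag{6}$$

*(b) Assume only that the copula has a density. For every $\gamma>0$ there is $a>0$, depending on $\gamma$ and the copula, such that for all $n$ and all measurable $|f|\le1$,*

$$\mathbb P\big(|(\mathbb S_n-\mathbb T_n)f|>\gamma\big)\le2e^{1-an}.$$

The families of Proposition 2.1(c) thus satisfy a Hoeffding inequality with no logarithmic loss, and a relative bound up to a power of $\log n$. By (b), for every design with a density, training and test errors merge almost surely, uniformly over any $e^{o(n)}$ losses bounded by one.

## 4. Warped empirical processes

Let $\mathbb G_n$ be the empirical process of $Z_1,\dots,Z_n$. The problem studied by van der Vaart and Wellner (2007) is whether an estimated transformation can be replaced by its limit inside $\mathbb G_n$, uniformly over a class of functions.

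The values of a measurable function $g$ on the grid of ranks say nothing about its integral, so some convention is needed. For $\mathbf k\in\{0,\dots,n\}^d$, let $g^\#(\mathbf k/n)$ be the mean of $g$ over the cell $\prod_j[k_j/(n+1),(k_j+1)/(n+1)]$, which contains $\mathbf k/n$.

**Theorem 4.1.** *Assume $(H_c)$, with $d$ fixed. Let $\mathcal G$ be a class of measurable functions from $[0,1]^d$ to $[-1,1]$ whose bracketing numbers satisfy*

$$\int_0^1\sqrt{\log N_{[\,]}\big(\sigma,\mathcal G,L^2([0,1]^d)\big)}\,d\sigma<\infty.$$

*Then, in outer probability,*

$$\sup_{g\in\mathcal G}\big|\mathbb G_n(g^\#\circ\widehat F)-\mathbb G_n(g\circ F)\big|\longrightarrow0.$$

The entropy condition is that of Ossiander (1987) for independent observations, and it bears on $\mathcal G$ alone. Uniformly over $\mathcal G$, we obtain

$$\frac1n\sum_{i=1}^ng^\#\big(\widehat F(\mathbf X_i)\big)=\int g^\#\circ\widehat F\,d\mu+\frac1{\sqrt n}\mathbb G_n(g\circ F)+o_P(n^{-1/2}).$$

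The integral depends on the data only through the marginal order statistics. In this setting, smoothness of the scores or of the copula matters only for the expansion of that integral.

## 5. Plug-in least squares estimate

We return to model (1), with $|r|\le1$ and $\mathbb E[e^{\lambda\varepsilon}\mid\mathbf X]\le e^{\lambda^2s^2/2}$ for some $s>0$ and all $\lambda$. Let $\mathcal G$ be any countable dictionary of functions from $[0,1]^d$ to $[-1,1]$, with weights such that $\sum_ge^{-L_g}\le1$. Discretized wavelet expansions, trees and neural networks are examples. Define

$$\widehat g\in\arg\min_{g\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-g(\widehat F(\mathbf X_i))\big)^2+\frac{8s^2L_g}n\Big\}.$$

The criterion uses one sample and needs no estimate of the copula. Let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

**Proposition 5.1.** *In this setting, assume $(H_{path})$. There is a constant $C$, depending only on $A$ and $s$, such that for all $\tau>0$, with probability at least $1-3e^{-\tau}$,*

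$$\|\widehat g\circ\widehat F-r\|_\mu^2\le C\inf_{g\in\mathcal G}\Big\{\|g\circ\widehat F-r\|^2_\mu+\frac{L_g+\tau+\log n}n\Big\}.$$

The approximation term has exactly the law it would have if $\widehat F$ were computed from a second sample of size $n$. Reusing the data therefore costs at most a constant factor and a remainder of order $\log n/n$, however irregular the dictionary is.

## 6. Lower bounds

With an independent $\widehat F$, Hoeffding's inequality holds for every design and in every dimension. With a single sample it does not.

**Proposition 6.1.**

*(a) Let $X_1$ be uniform, $X_2=1-X_1$ and $f(z,\mathbf v)=\mathbf 1_{v_1+v_2>1}$. Then $\mathbb S_nf=1$ and $\mathbb T_nf=0$ almost surely.*

*(b) Let $(I_b)$ be disjoint intervals of $[0,1]$ with lengths $w_b$ summing to one. Let $\mu$ spread mass $w_b$ uniformly on the square $I_b\times(1-I_b)$. Then*

$$\sup_{|f|\le1}\mathbb E(\mathbb S_n-\mathbb T_n)f\ge\frac3{16}\sum_b\min\big(w_b,\sqrt{w_b/n}\big).$$

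*(c) If $\mu$ is uniform on $[0,1]^d$, the same supremum is at least $\frac3{16}\min(1,\sqrt{d/n})$.*

By (a), Theorem 3.2(b) does not extend to all copulas. The designs in (b) satisfy $(H_{mix})$ with $K=1$ and $\ell=2$. For them, the uniform rate $n^{-1/2}$ holds if and only if $\kappa<\infty$, and the factor $\kappa$ in (5) has the right order. They also show that the existence of a density implies no rate, since $\sum_{w_b\le1/n}w_b$ can tend to zero arbitrarily slowly. By (c), the constant must grow with $d$ even for independent covariates.

## 7. Concluding remarks

Empirical ranks can overfit, and whether they do depends on the geometry of the design. Under $(H_{path})$, no regularity of the functions applied to the ranks is needed to prevent it.

Several points are not settled. For the uniform design, our bounds on the worst-case gap are of orders $\sqrt{d/n}$ and $d/\sqrt n$, and we do not know the right power of $d$. We do not characterize the singular copulas for which Theorem 3.2(b) holds. Finally, our results concern the dependence created by $\widehat F$. They leave the approximation term of Proposition 5.1 to be bounded in each model, and they do not analyse the particular bandwidth selection rule of Chagny et al. (2019).

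## 8. Proofs

Replacing $\mathbf X$ by $F(\mathbf X)$ preserves the ranks and the assumptions, and it can be undone almost surely inside $f$. We therefore assume that the margins are uniform. The letter $C$ denotes constants that may change from line to line.

For a law $Q$ of the sample, let $D=D(Q)$ be its Kullback–Leibler divergence from $P^{\otimes n}$. The Donsker–Varadhan formula states that, for bounded $W$,

$$\log\mathbb Ee^W=\sup_Q\{\mathbb E_QW-D(Q)\}. \tag{7}$$

As in Bobkov and Götze (1999), we use it to turn exponential inequalities into bounds on distances, which can then be added. If $Q$ is the conditional law given an event $E$, then $D=\log(1/\mathbb P(E))$.

We regard $\mathbb S_n$, $\mathbb T_n$ and $\mathbb J_n$ as random measures in the variables $(z,\mathbf v)$. For a random measure $\alpha$, put $\alpha^Q=\mathbb E_Q\alpha$. For finite measures $\alpha,\beta$ with densities $p,q$, let $H^2=H^2(\alpha,\beta)=\int(\sqrt p-\sqrt q)^2$. The Cauchy–Schwarz and Minkowski inequalities give

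$$|(\alpha-\beta)f|\le H\sqrt{2(\alpha+\beta)f^2},\qquad \sqrt{\alpha f^2}\le\sqrt{\beta f^2}+H\|f\|_\infty. \tag{8}$$

For $a>0$, with suprema over bounded $f$,

$$H^2\le4a\sup_f\{(\alpha-\beta)f-a(\alpha+\beta)f^2\},\qquad H^2=\sup_f\{\alpha(1-e^f)+\beta(1-e^{-f})\}. \tag{9}$$

For the first, take $f=(p-q)/(2a(p+q))$. For the second, maximize pointwise and truncate $\frac12\log(q/p)$.

Our main tool is the following lemma.

**Lemma 8.1.** *Fix $j$ and $K\ge1$. Let $\pi$ be a measure of mass at most one on triples $(z,\mathbf u^-,\mathbf u^+)$, where $z=(\mathbf x,y)$ and $(\mathbf u^-,\mathbf u^+)$ is a step in direction $j$ that does not straddle $\mathbf x$. Suppose that the marginal measures $\pi^\pm$ of $\mathbf u^\pm$ are at most $K\mu$. Write the marginal measure of $(\mathbf u^\pm,z)$ as $\mu(d\mathbf u)W^\pm(\mathbf u,dz)$, and set*

$$\alpha_\pm f=\frac1n\sum_{i=1}^n\int f\big(z,\widehat F^{(i)}(\mathbf x)\big)W^\pm(\mathbf X_i,dz).$$

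*Then $H^2(\alpha_+^Q,\alpha_-^Q)\le8KD/n$ for every $Q$.*

*Proof.* Let $|\pi|$ be the mass of $\pi$. We generate the design as follows, independently for each $i$. With probability $|\pi|/K$, the index $i$ is *active*. It then receives a triple $(z_i,\mathbf u_i^-,\mathbf u_i^+)$ with law $\pi/|\pi|$ and an independent fair sign $\eta_i$, and we set $\mathbf X_i=\mathbf u_i^{\eta_i}$. Otherwise $\mathbf X_i$ is drawn from the normalization of the nonnegative measure $\mu-(\pi^-+\pi^+)/(2K)$. The $\mathbf X_i$ are then independent with law $\mu$.

For active $i$, write $z_i=(\mathbf x_i,y_i)$ and $h_i=f(z_i,\widehat F^{(i)}(\mathbf x_i))$. Given the design, the probability that $i$ is active with $\eta_i=\pm$ and $z_i\in dz$ is $W^\pm(\mathbf X_i,dz)/(2K)$. Hence, with sums over the active indices,

$$n\big[(\alpha_+-\alpha_-)f-2K(\alpha_++\alpha_-)f^2\big]=\mathbb E\Big[\sum_i(2K\eta_ih_i-4K^2h_i^2)\,\Big|\,\mathbf X_1,\dots,\mathbf X_n\Big]. \tag{10}$$

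Now condition instead on everything except the signs. Let $a_i\le b_i$ be the $j$th coordinates of the two points $\mathbf u_i^\pm$. Since the margins are continuous, the $a_i$ are almost surely distinct, and so are the $b_i$. The signs affect only the $j$th coordinates of the design. Thus $h_i$ depends on $\eta_k$ only if $k\ne i$ and $a_k\le x_{ij}<b_k$.

Let $\mathcal L$ be the set of active indices with $x_{ij}\le a_i$, and $\mathcal R$ the set of the other active indices. As there is no straddling, $x_{ij}\ge b_i$ for $i\in\mathcal R$. Consequently:

- if $i\in\mathcal L$, then $h_i$ depends only on the signs $\eta_k$ with $a_k<a_i$;
- if $i\in\mathcal R$, then $h_i$ depends only on the signs $\eta_k$ with $b_k>b_i$.

Reveal all the signs in increasing order of $a_i$. The inequality $\cosh t\le e^{t^2/2}$, used as for conditionally symmetric martingales (de la Peña, 1999), gives

$$\mathbb E\exp\sum_{i\in\mathcal L}(4K\eta_ih_i-8K^2h_i^2)\le1.$$

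Revealing them in decreasing order of $b_i$ gives the same bound for $\mathcal R$. By the Cauchy–Schwarz and Jensen inequalities, the exponential of (10) has expectation at most one. We conclude by (7) and the first part of (9), with $a=2K$. ∎

### 8.1. Proof of Proposition 2.1

(a) More generally, suppose that $m\Pi\le\mu\le M\Pi$ for a product law $\Pi$. Let $\mathbf t,\mathbf u$ be independent with law $\mu$, and put $\Gamma_k=(u_1,\dots,u_k,t_{k+1},\dots,t_d)$. The $k$th step starts with $k$th coordinate $t_k$, so it does not straddle $\mathbf t$. Each law in (iii) is a product of two complementary margins of $\mu$, and is at most $M^2\Pi\le(M^2/m)\mu$. For $d=2$, these laws are $\mu$ and $\mu_1\otimes\mu_2$.

(b) The lower bound on the conditional densities gives $\mu_j\otimes\mu_{-j}\le\mu/m$. Run the $T$ updates from $\mathbf t$ and from $\mathbf u$. Couple the two chains so that, given $(\mathbf t,\mathbf u)$, their final states agree with probability at least $1/2$. Every state of either chain has law $\mu$.

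Between two consecutive states $\mathbf v,\mathbf v'$, related by an update in direction $j$, insert the point $(t_j,\mathbf v'_{-j})$. We claim that its law is at most $(M/m)\mu$. For the chain started at $\mathbf u$, this law is $\mu_j\otimes\mu_{-j}$. For the chain started at $\mathbf t$, reversibility shows that $\mathbf t$ is obtained from $\mathbf v'$ by Gibbs updates, at least one of which is in direction $j$. So $t_j$ has density at most $M$ given $\mathbf v'$, and the law is at most $M\mu_j\otimes\mu_{-j}$.

Given $(\mathbf t,\mathbf u)$, condition on the agreement of the final states. This preserves the law of $(\mathbf t,\mathbf u)$ and multiplies the other bounds by at most two. Following the first chain forwards and the second backwards gives a path of $4T$ steps. Each step in direction $j$ has an endpoint with $j$th coordinate $t_j$, so none straddles $\mathbf t$.

(c) For an integer $q\ge0$, the shell $\{q\le\max_k|\operatorname{logit}u_k|<q+1\}$ has mass at most $2de^{-q}$. It can be cut into boxes on which $\log c_0$ oscillates by at most one, and their number is polynomial in $q$. The conditional laws on these boxes satisfy the hypothesis used in (a), with common constants. Hence $(H_{mix})$ holds and $\kappa<\infty$. The bound on $\sum_b\min(w_b,y/n)$ follows by treating $q\le\log n$ and $q>\log n$ separately.

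For Clayton copulas, $u_j\partial_j\log c$ is bounded. For the other two families, let $x_j$ be the Gaussian or Student quantile of $u_j$. In the Gaussian case, $\partial_{x_j}\log c=O(|\mathbf x|)$, $u_j(1-u_j)\,dx_j/du_j=O(1)$ and $|x_j|=O(1+|\operatorname{logit}u_j|)$. In the Student case, the first two quantities are $O(1/(1+|x_j|))$ and $O(1+|x_j|)$. ∎

### 8.2. Proof of Proposition 3.1

Let $\overline{\mathbb S}_n$ be the conditional expectation of $\mathbb S_n$ given the design. If $\xi$ is bounded and $\xi'$ is an independent copy, Jensen's inequality and symmetry give

$$\mathbb Ee^{\xi-\mathbb E\xi-\xi^2-\mathbb E\xi^2}\le\mathbb E\big[\cosh(\xi-\xi')e^{-(\xi-\xi')^2/2}\big]\le1.$$

Given the design, the terms of $\mathbb S_nf$ are independent. So (7) and (9), with $a=1$, give

$$H\big(\mathbb S_n^Q,\overline{\mathbb S}{}_n^Q\big)\le2\sqrt{D/n}. \tag{11}$$

Let $z=(\Gamma_0,y)$, where, given the path, $y$ is drawn from the law of $Y$ given $\mathbf X=\Gamma_0$. Apply Lemma 8.1 to the law of $(z,\Gamma_{k-1},\Gamma_k)$, for $k=1,\dots,\ell$. This links random measures $\alpha_0,\dots,\alpha_\ell$, where $\alpha_k$ is determined by the law of $(\Gamma_k,z)$.

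We have $\alpha_0=\overline{\mathbb S}_n$, because $\widehat F^{(i)}(\mathbf X_i)=\widehat F(\mathbf X_i)$. We have $\alpha_\ell=\mathbb J_n$, because $(\Gamma_\ell,z)$ has law $\mu\otimes P$. By the triangle inequality,

$$H(\mathbb S_n^Q,\mathbb J_n^Q)\le(2+\ell\sqrt{8K})\sqrt{D/n}\le5\ell\sqrt{KD/n}. \tag{12}$$

Finally, (8) implies

$$(\alpha-\beta)f-A(\alpha+\beta)f^2\le H^2(\alpha,\beta)/(2A). \tag{13}$$

For the measures in (12), the right-hand side is at most $D/n$, and (7) gives the result. ∎

### 8.3. Proof of Theorem 3.1

We first control the shift by one rank. The comparison of a forward and a backward martingale is a discrete form of an argument for Brownian motion (Föllmer et al., 1995), which Shaposhnikov (2016) used to prove the estimate of Davie (2007).

For $0\le\delta\le1/2$, put $\Lambda_\delta=e\min(\sqrt n,\delta^{-1/2})$.

**Lemma 8.2.** *Let $N(s)$ count the points in $[0,s]$ of a uniform sample of size $\nu$, with $1\le\nu\le n$. Let $\psi$ be a bounded measurable function on $[0,1]\times\mathbb Z$ that vanishes for $s\notin[\delta,1-\delta]$. Then*

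$$\mathbb E\exp\Big\{\frac\nu2\int_0^1\big(2-e^{\psi(s,N(s)+1)}-e^{-\psi(s,N(s))}\big)\,ds\Big\}\le\Lambda_\delta.$$

*Proof.* Let $\Pi$ be a Poisson process of rate $\nu$ on $[0,1]$. Put $\phi_1(s)=\psi(s,\Pi[0,s)+1)$ and $\phi_2(s)=-\psi(s,\nu-\Pi(s,1])$. The first is predictable in forward time and the second in backward time. Hence both variables

$$E_k=\exp\Big\{\int\phi_k\,d\Pi-\nu\int_0^1(e^{\phi_k}-1)\,ds\Big\},\qquad k=1,2,$$

have expectation at most one.

The uniform sample is $\Pi$ conditioned on having $\nu$ points. Each $E_k$ depends only on the points in an interval of length $1-\delta$. On such an interval, the density of the conditioned process with respect to $\Pi$ is at most

$$\frac{\max_k\mathbb P(\mathrm{Poisson}(\nu\delta)=k)}{\mathbb P(\mathrm{Poisson}(\nu)=\nu)}\le e\sqrt\nu\,\min\big(1,(\nu\delta)^{-1/2}\big)\le\Lambda_\delta.$$

When there are $\nu$ points, $\phi_1+\phi_2=0$ at each of them. The exponential in the statement is therefore $\sqrt{E_1E_2}$, and the Cauchy–Schwarz inequality concludes. ∎

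Let $G^{i,j}(\mathbf x)$ take its first $j$ coordinates from $\widehat F(\mathbf x)$ and the others from $\widehat F^{(i)}(\mathbf x)$. Define

$$\beta_jf=\frac1n\sum_{i=1}^n\int f\big(z,G^{i,j}(\mathbf x)\big)\,dP(z),$$

so that $\beta_0=\mathbb J_n$ and $\beta_d=\mathbb T_n$. Let $H_{j,\delta}$ be the Hellinger distance between the restrictions of $\beta^Q_{j-1}$ and $\beta_j^Q$ to $\{\delta\le x_j\le1-\delta\}$. We claim that

$$H_{j,\delta}^2\le16K\big(D+\log(2\Lambda_\delta)\big)/n. \tag{14}$$

Let $f$ be bounded and supported on that set. Put $\theta=n/(16K)$ and

$$\Psi_i=\int\big(2-e^{f(z,G^{i,j-1}(\mathbf x))}-e^{-f(z,G^{i,j}(\mathbf x))}\big)\,dP(z).$$

By convexity of the exponential, (7) and the second part of (9), it suffices to prove that $\mathbb Ee^{\theta\Psi_i}\le2\Lambda_\delta$ for each $i$.

Let $\varphi(s,k)$ be the integral of $f(z,\mathbf v)$ under $P(dz\mid x_j=s)$, where $v_j=k/n$ and the other coordinates of $\mathbf v$ are those of $G^{i,j}(\mathbf x)$. Set $\varphi(s,k)=0$ if $k\notin\{0,\dots,n\}$. This function does not depend on the $j$th coordinates of the sample. By Jensen's inequality,

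$$\Psi_i\le\int_0^1\big(2-e^{\varphi(s,n\widehat F_j^{(i)}(s))}-e^{-\varphi(s,n\widehat F_j(s))}\big)\,ds.$$

For $s\ge X_{ij}$, the two ranks agree and the integrand is nonpositive. For $s<X_{ij}$, we have $n\widehat F^{(i)}_j(s)=n\widehat F_j(s)+1$.

Since $\mu\ge K^{-1}\mu_j\otimes\mu_{-j}$, we may declare each index $k\ne i$ *free* with probability $1/K$, and draw the free points from $\mu_j\otimes\mu_{-j}$. Condition on the set of free indices, of size $\nu$, and on the whole design except their $j$th coordinates. Then $n\widehat F_j=N_0+N$, where $N_0$ is fixed and $N$ counts a uniform sample of size $\nu$.

If $\nu\ge2\theta$, apply Lemma 8.2 with $\psi(s,k)=\varphi(s,N_0(s)+k)\mathbf 1_{s<X_{ij}}$. By Jensen's inequality, the conditional expectation of $e^{\theta\Psi_i}$ is at most $\Lambda_\delta^{2\theta/\nu}\le\Lambda_\delta$. Since $\Psi_i\le2$, the remaining event contributes at most

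$$e^{2\theta}\,\mathbb P(\nu<2\theta)\le e^{4\theta}\,\mathbb Ee^{-\nu}\le\exp\Big\{\frac n{4K}-(1-e^{-1})\frac{n-1}K\Big\}\le1.$$

This proves (14).

Take $\delta=0$, sum over $j$ and add (12). As $d\le\ell$,

$$H(\mathbb S_n^Q,\mathbb T_n^Q)\le9\ell\sqrt{K\big(D+\log(6\sqrt n)\big)/n}.$$

Since $81K\ell^2\le2A$, (13) and (7) give (3).

For (4), consider the strips $E_{j,q}=\{2^{-q-1}<\min(x_j,1-x_j)\le2^{-q}\}$, $q\ge1$. Each has mass $2^{-q}$ under both $\beta_{j-1}^Q$ and $\beta_j^Q$. By (8) and (14),

$$\big|(\beta_{j-1}^Q-\beta_j^Q)(f\mathbf 1_{E_{j,q}})\big|\le C\|f\|_\infty2^{-q/2}\sqrt{K(D+q)/n}. \tag{15}$$

Summing over $q$ and $j$, and using (12), we get $|\mathbb E_Q(\mathbb S_n-\mathbb T_n)f|\le C\sqrt{A(D+1)/n}$ for $|f|\le1$. Take for $Q$ the conditional law given one of the events $\{\pm(\mathbb S_n-\mathbb T_n)f>t\}$. Each of them then has probability at most $\exp\{1-nt^2/(C^2A)\}$, which gives (4). ∎

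### 8.4. Proof of Corollary 3.1

Let $\lambda=\pm\gamma/(5A)$ and $\phi=\lambda f+2A\lambda^2f^2$. Then $\phi^2\le(7/5)^2\lambda^2f^2\le2\lambda^2f^2$. Hence $\phi-A\phi^2\ge\lambda f$ and $\phi+A\phi^2\le\lambda f+4A\lambda^2f$. Applying (3) to $\phi$ gives

$$\mathbb E\exp\big\{n[\lambda(\mathbb S_n-\mathbb T_n)f-4A\lambda^2\,\mathbb T_nf]\big\}\le6\sqrt n.$$

Markov's inequality and a union bound over $f$ and the two signs conclude. ∎

### 8.5. Proof of Theorem 3.2

(a) Give each observation the label of its component. Let $n_b$ count the labels equal to $b$, let $P^b$ be the law of $Z$ given label $b$, and put $h(z)=f(z,\widehat F(\mathbf x))$. Then

$$n(\mathbb S_n-\mathbb T_n)f=\sum_b\big\{R_b+(n_b-nw_b)P^bh\big\},\qquad R_b=\sum_{i\text{ with label }b}h(Z_i)-n_bP^bh.$$

Condition on the labels and on the observations outside component $b$. Their contribution to $\widehat F(\mathbf x)$ is a fixed function of $\mathbf x$, which can be absorbed into $f$. So Theorem 3.1 and Corollary 3.1 apply to $R_b$, with sample size $n_b$. Their bounds are trivial if $n_b\le1$.

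To prove (5), let $2\le p\le n$. If $nw_b\ge p$, then (4) and Bernstein's inequality for $n_b$ bound the $L^p$ norm of the $b$th term by $C\sqrt{Apnw_b}$. The other components have total weight $w\le\kappa\sqrt{p/n}$. Their contribution is at most $nw$ plus their number of observations, so its $L^p$ norm is at most $C(nw+p)\le C\kappa\sqrt{np}$. Thus

$$\|(\mathbb S_n-\mathbb T_n)f\|_{L^p}\le C\kappa\sqrt{Ap/n}.$$

This also holds trivially for $p>n$, and Markov's inequality gives (5).

To prove (6), put $y=\tau+\log n$. We may assume $y\le n$. At most $n$ components satisfy $nw_b\ge y$. By Corollary 3.1, Bernstein's inequality and a union bound, with probability at least $1-e^{-\tau}/2$ they all satisfy

$$|R_b|\le\tfrac\gamma4n_bP^bh+CAy/\gamma,\qquad|n_b-nw_b|\le\tfrac\gamma4nw_b+Cy/\gamma.$$

Each of their terms is then at most $\gamma nw_bP^bh+CAy/\gamma$ in absolute value. With probability at least $1-e^{-\tau}/2$, the other components, of total weight $w$, contribute at most $C(nw+y)$. Since $y/n\le\sum_b\min(w_b,y/n)$, summation gives (6).

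(b) Extend $c$ by zero outside the cube. Let $z=(\mathbf x,y)$ have law $P$, let $\boldsymbol\xi$ be independent and uniform on $[0,\delta]^d$, and put $\Gamma_k=\mathbf x-(\xi_1,\dots,\xi_k,0,\dots,0)$ for $0\le k\le d$. Call the path *good* if all its points lie in $B=\{\rho\le c\le1/\rho\}$.

Translations are continuous in $L^1$, so the probability of a good path tends to $\mu(B)$ as $\delta\to0$. Choose $\rho$ and then $\delta$ so that the probability of a bad path is at most $\gamma/4$. In the rest of this proof, $C$ depends on $d$, $\rho$ and $\delta$.

Restricted to good paths, each $\Gamma_k$ has density at most $\rho^{-1}\mathbf 1_B\le\rho^{-2}c$. Lemma 8.1 applies to the $d$ restricted steps, with $K=\rho^{-2}$, and gives $H(\alpha_0^Q,\alpha_d^Q)\le C\sqrt{D/n}$.

Let $\theta(\mathbf x)$ be the conditional probability of a good path given $\mathbf x$. Then

$$|(\overline{\mathbb S}_n-\alpha_0)f|\le\frac1n\sum_i\big(1-\theta(\mathbf X_i)\big).$$

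Put $W(\mathbf u,\mathbf x)=\delta^{-d}/c(\mathbf u)$ if $\mathbf x-\mathbf u\in[0,\delta]^d$ and the corresponding path is good, and $W(\mathbf u,\mathbf x)=0$ otherwise. This function is bounded, and $\int W(\mathbf u,\mathbf x)\,d\mu(\mathbf u)=\theta(\mathbf x)$. If $W(\mathbf X_i,\mathbf x)>0$, then $\mathbf X_i\le\mathbf x$ coordinatewise, so $\widehat F^{(i)}(\mathbf x)=\widehat F(\mathbf x)$. Hence

$$|(\alpha_d-\mathbb T_n)f|\le\int\Big|\frac1n\sum_iW(\mathbf X_i,\mathbf x)-1\Big|\,d\mu(\mathbf x).$$

By Hoeffding's inequality and (7), each of the last two right-hand sides has $Q$-expectation at most $\gamma/4+C\sqrt{(D+1)/n}$. The masses of $\alpha_0$ and $\alpha_d$ are bounded, so (8) and (11) give

$$|\mathbb E_Q(\mathbb S_n-\mathbb T_n)f|\le\gamma/2+C\sqrt{(D+1)/n}.$$

Conditioning on the events $\{\pm(\mathbb S_n-\mathbb T_n)f>\gamma\}$ concludes. ∎

### 8.6. Proof of Theorem 4.1

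Here the constants depend on $d$, $m_c$ and $M_c$, and the norms $\|\cdot\|_p$ refer to Lebesgue measure. Put $\mathbb Z_n(h)=\sqrt n(\mathbb S_n-\mathbb T_n)h^\#=\mathbb G_n(h^\#\circ\widehat F)$.

*Step 1: a deterministic variance bound.* We show that, for $0\le h\le b$,

$$\mathbb T_n^Qh^\#\le C(\|h\|_1+bD/n). \tag{16}$$

Let $\Delta_{j,k}$ be the length of $\{s:n\widehat F_j(s)=k\}$, and define

$$I_j=(n+1)^{-j}\sum_{\mathbf k}h^\#(\mathbf k/n)\prod_{l>j}\Delta_{l,k_l}.$$

Then $\mathbb T_nh^\#\le M_cI_0$ and $I_d=\|h\|_1$. We can write $I_{j-1}=\sum_k\phi_k\Delta_{j,k}$ and $I_j=\sum_k\phi_k/(n+1)$, where the $\phi_k\in[0,b]$ do not depend on the $j$th coordinates of the sample.

Given the other coordinates, the $X_{ij}$ are independent with densities at least $\theta=m_c/M_c$, hence with hazard rates at least $\theta$. Reveal them from left to right. For $k\le n/2$, given the first $k$ of them and their indices, $\Delta_{j,k}$ is stochastically smaller than an exponential variable of rate $n\theta/2$. The conditional expectation of $\exp\{n\theta\phi_k\Delta_{j,k}/(4b)\}$ is thus at most $(1-\phi_k/(2b))^{-1}\le e^{\phi_k/b}$. For $k>n/2$, reveal them from right to left. The Cauchy–Schwarz inequality gives

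$$\mathbb E\exp\Big\{\frac{n\theta}{8b}I_{j-1}-\frac{n+1}{2b}I_j\Big\}\le1.$$

By (7), $\mathbb E_QI_{j-1}\le(8/\theta)(\mathbb E_QI_j+bD/n)$, and (16) follows by iteration.

*Step 2: finite classes.* Let $|h|\le b\le2$ and $\|h\|_2\le\sigma\le1$. Since $(h^\#)^2\le(h^2)^\#$, (16) bounds the second moment of $h^\#$ under $\mathbb T_n^Q$. By (8), (12) and (14), the $L^2$ norm of $h^\#$ under $\mathbb S_n^Q$ and under each $\beta_j^Q$ is then at most

$$C\Big(\sigma+b\sqrt{(D+\log n)/n}\Big).$$

Use (8) and (12) to bound $(\mathbb S_n^Q-\beta_0^Q)h^\#$. For $(\beta_{j-1}^Q-\beta_j^Q)h^\#$, use (8) and (14) on the union of the strips $E_{j,q}$ with $q\le1+2\log_2(1/\sigma)$, and (15) on the other strips. This gives

$$|\mathbb E_Q\mathbb Z_n(h)|\le C\Big(\sigma\sqrt{D+\log(e/\sigma)}+b\,\frac{D+\log n}{\sqrt n}\Big).$$

Let $\mathcal H$ be a finite set of such functions, and $x=\log(2|\mathcal H|)$. Partition the sample space according to the function and the sign that achieve $\max_{\mathcal H}|\mathbb Z_n|$, and take for $Q$ the conditional laws. The mean of $D$ is the entropy of the partition, which is at most $x$. By concavity,

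$$\mathbb E\max_{h\in\mathcal H}|\mathbb Z_n(h)|\le C\Big(\sigma\sqrt{x+\log(e/\sigma)}+b\,\frac{x+\log n}{\sqrt n}\Big). \tag{17}$$

For nonnegative functions, (16) gives in the same way

$$\mathbb E\max_{h\in\mathcal H}\mathbb T_nh^\#\le C\Big(\max_{h\in\mathcal H}\|h\|_1+bx/n\Big). \tag{18}$$

*Step 3: chaining.* We follow Ossiander's truncation scheme, as presented in the proof of Lemma 19.34 of van der Vaart (1998). Intersecting brackets gives nested partitions of $\mathcal G$ into $N_k$ cells, with $\sum_k2^{-k}\sqrt{\log N_k}<\infty$. The level-$k$ cell of $g$ has a representative $\pi_kg$ and a measurable pointwise bound $\omega_kg$ on its oscillation, with $\omega_{k+1}g\le\omega_kg\le2$ and $\|\omega_kg\|_2\le2^{-k}$.

Fix $k_0\ge1$. Put $k_1=\lceil\log_2n\rceil$, $x_k=k+1+\log(2N_{k+1})$ and $a_k=2^{-k}\sqrt{n/x_k}$. At each point of the cube, let $k^*$ be the first $k\ge k_0$ with $\omega_kg>a_k$, capped at $k_1$. For large $n$ we have $k^*>k_0$, and

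$$g-\pi_{k_0}g=\sum_{k=k_0+1}^{k_1}\Big\{(\pi_kg-\pi_{k-1}g)\mathbf 1_{k^*\ge k}+(g-\pi_kg)\mathbf 1_{k^*=k}\Big\}.$$

As $g$ varies, the first term in braces takes at most $N_k$ values. These functions are bounded by $\min(2,a_{k-1})$ and have $L^2$ norm at most $2^{1-k}$.

The second term is bounded in absolute value by $h=(\omega_kg)\mathbf 1_{k^*=k}$, which has the same three properties. Its image under $\mathbb Z_n$ is at most $|\mathbb Z_n(h)|+2\sqrt n\,\mathbb T_nh^\#$ in absolute value. Moreover $\|h\|_1\le4^{-k}/a_k$ if $k<k_1$, and $\|h\|_1\le1/n$ if $k=k_1$. By (17) and (18),

$$\mathbb E^*\sup_{g\in\mathcal G}|\mathbb Z_n(g-\pi_{k_0}g)|\le C\sum_{k\ge k_0}2^{-k}\sqrt{x_k}+C\frac{\log^2n}{\sqrt n}.$$

This tends to zero as $n\to\infty$ and then $k_0\to\infty$. The same holds in outer probability for $\sup_g|\mathbb G_n((g-\pi_{k_0}g)\circ F)|$, because a class with finite bracketing integral is Donsker (Ossiander, 1987). It remains to treat a single $g$.

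*Step 4: a single function.* By (17) and approximation in $L^2$, we may assume that $g$ is smooth. Uniformly in $\mathbf x$,

$$g^\#(\widehat F(\mathbf x))-g(\mathbf x)=\frac1n\sum_{k=1}^n\ph(\mathbf x,\mathbf X_k)+O_P(1/n),\qquad\ph(\mathbf x,\mathbf u)=\sum_j\partial_jg(\mathbf x)(\mathbf 1_{u_j\le x_j}-x_j).$$

The operator $\mathbb G_n$ maps the leading term to $n^{-3/2}\sum_{i,k}\bar h(\mathbf X_i,\mathbf X_k)$, where $\bar h$ is this kernel centred in its first variable. The kernel $\bar h$ is bounded and has mean zero in each variable. The expression therefore has second moment $O(1/n)$, which ends the proof. ∎

### 8.7. Proof of Proposition 5.1

Put $h_g=g\circ\widehat F-r$, $e_g=n^{-1}\sum_ih_g^2(\mathbf X_i)$ and $R_g=\|h_g\|_\mu^2$. The functions $h_g$ are fixed given the design. By the sub-Gaussian tail bound, with probability at least $1-2e^{-\tau}$, for all $g$,

$$\Big|\frac2n\sum_i\varepsilon_ih_g(\mathbf X_i)\Big|\le\frac{e_g}2+\frac{4s^2(L_g+\tau)}n.$$

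On this event, the definition of $\widehat g$ gives, for every $g$,

$$\frac{e_{\widehat g}}2+\frac{4s^2L_{\widehat g}}n\le\frac{3e_g}2+\frac{12s^2L_g+8s^2\tau}n.$$

Apply Corollary 3.1 to the functions $(g(\mathbf v)-r(\mathbf x))^2/4$, with $\gamma=1/2$. With probability at least $1-e^{-\tau}$, for all $g$,

$$|e_g-R_g|\le R_g/2+CA(L_g+\tau+\log n)/n.$$

Using this for $\widehat g$ and for $g$ in the previous display gives the result. ∎

### 8.8. Proof of Proposition 6.1

(a) The two coordinates of $n\widehat F$ sum to $n+1$ at each sample point, and to $n$ at almost every new point.

(b) and (c) For fixed $\mathbf x$, put $\xi_k=\sum_j\mathbf 1_{X_{kj}\le x_j}\in[0,d]$, $m(\mathbf x)=(n-1)\sum_jx_j$ and $S=\xi_1+\dots+\xi_{n-1}-m(\mathbf x)$. Let $V(\mathbf x)\ge\operatorname{Var}\xi_1$ and $s=s(\mathbf x)=d+2\sqrt{nV(\mathbf x)}$. With $\psi(t)=\max(-1,\min(t,1))$, choose

$$f(z,\mathbf v)=\psi\Big(\frac{n\sum_jv_j-m(\mathbf x)}{s(\mathbf x)}\Big).$$

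Then

$$\mathbb E(\mathbb S_n-\mathbb T_n)f=\int\mathbb E\Big[\psi\Big(\frac{S+d}s\Big)-\psi\Big(\frac{S+\xi_n}s\Big)\Big]\,d\mu(\mathbf x).$$

The difference in brackets is nonnegative, and it equals $(d-\xi_n)/s$ when $|S|\le2\sqrt{nV}$. That event is independent of $\xi_n$ and has probability at least $3/4$ by Chebyshev's inequality. Hence

$$\mathbb E(\mathbb S_n-\mathbb T_n)f\ge\frac34\int\frac{d-\sum_jx_j}{d+2\sqrt{nV(\mathbf x)}}\,d\mu(\mathbf x).$$

In (b), if $\mathbf x$ lies in the $b$th square, then $\xi_1=1$ unless $\mathbf X_1$ lies in the same square. So we may take $V=w_b$, and the numerator has mean one on each square. In (c), we take $V=d/4$, and the numerator has mean $d/2$. Both bounds follow. ∎
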